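# A Phi-Divergence for Which the Chi-Squared Radius Is Valid at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambiguous stochastic programs built on φ-divergences usually take the radius of the ambiguity set from a χ² table. This choice is justified only as the sample size tends to infinity. We give an explicit φ-divergence for which it is valid in finite samples. For independent and identically distributed observations on finitely many scenarios, the resulting set contains the true distribution with probability at least $1-\alpha$. This holds for every sample size, every number of scenarios, every true distribution, and every $\alpha\le 0.317$. Equivalently, replacing the denominator $E$ in Pearson's statistic by $E+16|O-E|$ makes the χ² goodness-of-fit test valid at these levels, without changing its limit law. We also show that any divergence with this property must be able to pop scenarios and cannot be three times differentiable at one, which rules out all the standard smooth choices. The new ambiguity set is second-order cone representable and gives the usual variance regularization to first order. It is conservative in small samples, and we do not determine the best constant, which lies between 2 and 16.

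*Key words:* ambiguous stochastic programming, distributionally robust optimization, phi-divergences, finite-sample guarantees, chi-squared test

## 1. Introduction

An ambiguous stochastic program minimizes the worst expected cost over a set of distributions. If the set contains the true distribution, the optimal value bounds the true cost of the chosen decision. The set should therefore be large enough to contain the true distribution with a prescribed probability, and no larger.

For φ-divergence sets on $n$ scenarios, Ben-Tal et al. (2013) obtain the radius from the $\chi^2_{n-1}$ limit of the divergence statistic. Love and Bayraksan (2015) adopt this radius for two-stage programs and ask which divergence a modeler should use. They classify divergences by whether an unobserved scenario can receive positive probability (*popping*) and whether an observed one can receive zero probability (*suppressing*). For small samples, they point to corrections in the statistical literature (Pardo 2005). Such corrections, including those of Cressie and Read (1984), are approximations. Even with two scenarios, the actual coverage oscillates with the sample size and can be well below the nominal level (Brown et al. 2001).

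There are two established routes to guaranteed coverage. One inverts an exact multinomial test (Chafaï and Concordet 2009), which gives regions that need not be convex. The other enlarges the radius using a concentration inequality for relative entropy (Agrawal 2020, Mardia et al. 2020, Guo and Richardson 2021). Agrawal's bound on the moment generating function, for example, corresponds to doubling the degrees of freedom. For fixed $n$, the enlargement does not disappear as the sample grows.

Other work asks for less than coverage of the whole distribution. Lam (2019) and Duchi et al. (2021) justify smaller radii asymptotically, under regularity conditions. Ming et al. (2026) prove a finite-sample exponential bound for a single mean. We show in Section 3 that coverage is necessary if the cost guarantee is to hold for all two-stage linear programs.

In this paper we keep the χ² radius and change the divergence. The questions we address, and our answers, are the following.

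(i) Can the χ² radius be used in finite samples with no adjustment?

- It can. Let $N_1,\dots,N_n$ be multinomial counts with means $E_1,\dots,E_n$. We prove that
$$
\mathbb P\left(\sum_{\omega=1}^n\frac{(N_\omega-E_\omega)^2}{E_\omega+16\,|N_\omega-E_\omega|}>r\right)\le \mathbb P\left(\chi^2_{n-1}>r\right)\qquad\text{for all } r\ge n-1. \tag{1}
$$
- There is no condition on the expected counts. For fixed positive probabilities, the two sides agree in the limit. To our knowledge, no divergence statistic with a χ² limit was previously known to satisfy such a bound.

(ii) Which divergences have this property?

- They must be able to pop scenarios, and they must fall below their quadratic approximation by a term of order $|t-1|^3$. In particular, no divergence that is three times differentiable at one qualifies, at any level.

(iii) What does the guarantee cost?

- For a fixed problem, the robust cost changes by $O(1/N)$, where $N$ is the sample size. A two-stage linear program becomes a second-order cone program.

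Section 2 introduces the new divergence, and Section 3 relates coverage to the cost guarantee. Section 4 proves (1). Section 5 gives the necessary conditions. Modeling and computation are discussed in Section 6 and illustrated in Section 7, and Section 8 lists open questions.

## 2. φ-Divergences

Let $\phi:[0,\infty)\to[0,\infty]$ be closed and convex, with $\phi(1)=0$. For probability vectors $\mathbf p,\mathbf q\in\mathbb R^n$, define
$$
I_\phi(\mathbf p,\mathbf q)=\sum_{\omega=1}^n q_\omega\,\phi(p_\omega/q_\omega),
$$
where $0\phi(0/0)=0$ and $0\phi(a/0)=a\bar s$ for $a>0$, with $\bar s=\lim_{t\to\infty}\phi(t)/t$. The adjoint $\tilde\phi(t)=t\phi(1/t)$ is convex and satisfies $I_{\tilde\phi}(\mathbf q,\mathbf p)=I_\phi(\mathbf p,\mathbf q)$.

In the terminology of Love and Bayraksan (2015), $\phi$ *can pop* if $\bar s<\infty$ and *can suppress* if $\phi(0)<\infty$. We call $\phi$ *regular* if it is twice continuously differentiable near $1$ and $\phi''(1)>0$.

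For $\kappa>1$, consider
$$
\phi_\kappa(t)=\frac{(t-1)^2}{t+\kappa|t-1|},
\qquad
I_{\phi_\kappa}(\mathbf p,\mathbf q)=\sum_{\omega=1}^n\frac{(p_\omega-q_\omega)^2}{p_\omega+\kappa|p_\omega-q_\omega|}, \tag{2}
$$
with $0/0=0$. The adjoint is $(t-1)^2/(1+\kappa|t-1|)$, whose second derivative is $2/(1+\kappa|t-1|)^3$. Hence $\phi_\kappa$ is convex and regular, with $\phi_\kappa''(1)=2$.

This divergence resembles the χ²-distance near $t=1$ and a multiple of the variation distance far from it. It can both pop and suppress, because $\bar s=1/(\kappa+1)$ and $\phi_\kappa(0)=1/\kappa$.

## 3. φ-Divergence Constrained Ambiguous Stochastic Program

### 3.1. Formulation

Let $f_\omega(\mathbf x)$ be the finite cost of decision $\mathbf x\in X$ in scenario $\omega$. In a two-stage linear program, $X$ is a polytope and $f_\omega(\mathbf x)=\mathbf c\mathbf x+h_\omega(\mathbf x)$, where $h_\omega$ is the optimal recourse cost.

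We observe $N$ independent scenarios drawn from $\mathbf q^{\rm true}$. Scenario $\omega$ occurs $N_\omega$ times, and $q^N_\omega=N_\omega/N$. The ambiguous program is
$$
z_N=\min_{\mathbf x\in X}\max_{\mathbf p\in\mathcal P}\sum_{\omega=1}^n p_\omega f_\omega(\mathbf x),
\qquad
\mathcal P=\Big\{\mathbf p\ge0:\ \sum_\omega p_\omega=1,\ I_\phi(\mathbf p,\mathbf q^N)\le\rho\Big\}. \tag{3}
$$
We assume the minimum is attained and denote a solution by $\mathbf x_N$.

### 3.2. The Level of Robustness

Suppose $\phi$ is regular and $\mathbf q^{\rm true}$ has positive entries. Then $2NI_\phi(\mathbf q^{\rm true},\mathbf q^N)/\phi''(1)$ converges in law to $\chi^2_{n-1}$ (Pardo 2005). This suggests the radius
$$
\rho=\frac{\phi''(1)}{2N}\,\chi^2_{n-1,1-\alpha}, \tag{4}
$$
where $\chi^2_{n-1,1-\alpha}$ is the $1-\alpha$ quantile.

**Definition 1.** A regular $\phi$ is *exact at level* $\alpha\in(0,1)$ if the radius (4) gives $\mathbb P(\mathbf q^{\rm true}\in\mathcal P)\ge1-\alpha$ for all $n\ge2$, all $N\ge1$, and all $\mathbf q^{\rm true}$.

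By the limit theorem, the infimum of the coverage over $N$ and $\mathbf q^{\rm true}$ then equals $1-\alpha$ for each $n$. The next proposition shows why coverage is the relevant requirement.

**Proposition 1.** *If $\mathbf q^{\rm true}\in\mathcal P$, then*
$$
\sum_\omega q^{\rm true}_\omega f_\omega(\mathbf x_N)\le z_N. \tag{5}
$$
*Conversely, for every $\mathbf q^{\rm true}$ with positive entries, there is a two-stage linear program in which (5) holds only if $\mathbf q^{\rm true}\in\mathcal P$.*

*Proof of Proposition 1.* The first claim follows from (3). For the second, let $X$ be the unit simplex, $\mathbf c=0$, and $h_\omega(\mathbf x)=x_\omega/q_\omega^{\rm true}$. Every decision has true cost one. By the minimax theorem, $z_N=\max_{\mathbf p\in\mathcal P}\min_\omega p_\omega/q_\omega^{\rm true}$. The inner minimum is at least one only for $\mathbf p=\mathbf q^{\rm true}$. □

## 4. Finite-Sample Analysis

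Write $E_\omega=Nq_\omega^{\rm true}$, $d_\omega=N_\omega-E_\omega$, and
$$
T=NI_{\phi_{16}}(\mathbf q^{\rm true},\mathbf q^N)=\sum_{\omega=1}^n\frac{d_\omega^2}{E_\omega+16|d_\omega|}.
$$

We generate the counts by successive binomial splits, each driven by an independent standard normal variable $Z_j$. This is the quantile construction of Komlós et al. (1975); see also Bretagnolle and Massart (1989).

Because the counts are discrete, $T\le\sum_jZ_j^2$ cannot hold in general. We show instead that
$$
T\le\sum_{j=1}^{n-1}\left(\gamma_jZ_j^2+1-\gamma_j\right)
$$
for *nonrandom* weights $\gamma_j\in(0,1]$. We then show that shrinking each $Z_j^2$ toward its mean in this way cannot increase the tail of the sum beyond $n-1$.

### 4.1. A Single Binomial Split

Let $\Phi$ be the standard normal distribution function, let $[a]^+=\max\{a,0\}$, and let
$$
H(v,\pi)=v\log\frac v\pi+(1-v)\log\frac{1-v}{1-\pi}.
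$$
We use the following theorem of Zubkov and Serov (2013). If $F$ is the binomial$(m,\pi)$ distribution function, $0<\pi<1$, and $i$ is an integer with $1\le i\le m-1$, then
$$
F(i-1)\le\Phi\Big(\operatorname{sign}(i-m\pi)\sqrt{2mH(i/m,\pi)}\Big)\le F(i). \tag{6}
$$

**Lemma 1.** *Let $m\ge0$ be an integer, $0<\pi<1$, and $Z\in\mathbb R$. Let $B$ be the smallest integer with $F(B)\ge\Phi(Z)$, and let $D=B-m\pi$. Then*
$$
\big([\,|D|-1]^+\big)^2\le Z^2\big((1-\pi)B+|D|\big).
$$

*Proof of Lemma 1.* We may assume $|D|>1$. Put $i=B-\operatorname{sign}(D)$. This integer lies strictly between $m\pi$ and $B$, so $1\le i\le m-1$.

If $D>1$, then $\Phi(Z)>F(i)$. If $D<-1$, then $\Phi(Z)\le F(i-1)$. In both cases, (6) gives $Z^2\ge2mH(i/m,\pi)$.

The function $H(\cdot,\pi)$ and its derivative vanish at $\pi$, and its second derivative is $1/(v(1-v))$. By Taylor's theorem,
$$
2mH(i/m,\pi)=\frac{(|D|-1)^2}{mv(1-v)}
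$$
for some $v$ between $\pi$ and $B/m$. If $D>0$, then $mv(1-v)\le(1-\pi)B$. If $D<0$, then $mv(1-v)\le\pi(m-B)=(1-\pi)B+|D|$. □

The next lemma absorbs the rounding error of one count. It is essential that the weight $\gamma$ depends only on $\sigma$, which will be nonrandom.

**Lemma 2.** *Let $\sigma>0$, $t=\min\{1/2,\,2/\sigma\}$, and $\gamma=1/(1+t)$. Suppose $a,\delta\ge0$ and $Z\in\mathbb R$ satisfy $([a-1]^+)^2\le Z^2(\sigma^2+\delta+a)$. Then, for $0\le y<1/8$,*
$$
2ya\le\gamma Z^2+1-\gamma+\sigma^2y^2+\frac{4\sigma^2y^3}{1-8y}+2\delta y^2. \tag{7}
$$

*Proof of Lemma 2.* Choose $\zeta\in[0,1/7]$ such that $2\zeta-(1+t)\zeta^2=2y$. This is possible because the left side exceeds $1/4$ at $\zeta=1/7$. By the hypothesis and the arithmetic–geometric mean inequality,
$$
2\zeta(a-1)\le\gamma Z^2+(1+t)\zeta^2(\sigma^2+\delta+a).
$$
Rearranging gives
$$
2ya\le\gamma Z^2+2\zeta+(1+t)\zeta^2(\sigma^2+\delta). \tag{8}
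$$

We have $y=\zeta\,(1-(1+t)\zeta/2)\ge25\zeta/28$. It follows that
$$
(1+t)\zeta^2\le2y^2,\qquad \zeta^2\le y^2+(1+t)\zeta^3,\qquad \frac{y^3}{1-8y}\ge\zeta^3(1+4\zeta).
$$
For the last inequality, note that $y^3\ge\zeta^3(1-9\zeta/4)$, while $(1-8y)(1+4\zeta)\le(1-7\zeta)(1+4\zeta)\le1-3\zeta$.

With these three estimates, (7) follows from (8) once we show
$$
2\zeta+\sigma^2\zeta^2\left[t-(3-t)\zeta-16\zeta^2\right]\le\frac t{1+t}. \tag{9}
$$

If $\sigma\ge4$, then $\sigma=2/t$. If $\sigma<4$, then $t=1/2$ and the left side of (9) is affine in $\sigma^2$, so it is enough to check $\sigma=0$ and $\sigma=4$. At $\sigma=0$, the inequality holds because $2/7\le1/3$. Thus only the case $\sigma=2/t$ with $0<t\le1/2$ remains.

Substitute $\zeta=tv$ and use $1/(1+t)\ge1-t$. It suffices to prove
$$
G(t,v):=1-t-2v-4v^2+4(3-t)v^3+64tv^4\ge0\qquad\text{for }v\ge0.
$$
The function $G$ is affine in $t$, and at the two endpoints
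$$
\begin{aligned}
G(0,v)&=(2v-1)^2(2v+1)+4v^3,\\
2G(\tfrac12,v)&=(4v-1)^2(4v^2+3v+1)+v(2v-1)^2.
\end{aligned}
$$
Both expressions are nonnegative. □

### 4.2. Combining the Splits

In this subsection, assume $E_\omega>0$ for all $\omega$. For $j=1,\dots,n-1$, define
$$
\pi_j=\frac{E_j}{\sum_{\omega\ge j}E_\omega},\qquad \sigma_j^2=(1-\pi_j)E_j,\qquad m_j=\sum_{\omega\ge j}N_\omega,\qquad D_j=N_j-\pi_jm_j.
$$
Given $\boldsymbol\theta\in\mathbb R^n$, let
$$
\bar\theta_j=\frac{\sum_{\omega\ge j}E_\omega\theta_\omega}{\sum_{\omega\ge j}E_\omega}\quad(j\le n),\qquad \eta_j=\theta_j-\bar\theta_{j+1}\quad(j<n).
$$
The identity and the case $i=2$ below underlie the classical partition of Pearson's statistic (Lancaster 1949).

**Lemma 3.** *For every $\boldsymbol\theta$ and every integer $i\ge2$,*
$$
\sum_{\omega=1}^n\theta_\omega d_\omega=\sum_{j=1}^{n-1}\eta_jD_j,
\qquad
\sum_{j=1}^{n-1}\sigma_j^2|\eta_j|^i\le2^{i-2}\sum_{\omega=1}^nE_\omega|\theta_\omega|^i .
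$$

*Proof of Lemma 3.* Let $R_j=\sum_{\omega\ge j}d_\omega$ and $M_j=\sum_{\omega\ge j}E_\omega$. Then $R_1=0$, $D_j=d_j-\pi_jR_j$, and $\bar\theta_j=\bar\theta_{j+1}+\pi_j\eta_j$. Direct expansion gives
$$
\begin{aligned}
\eta_jD_j&=\theta_jd_j+\bar\theta_{j+1}R_{j+1}-\bar\theta_jR_j,\\
\sigma_j^2|\eta_j|^2&=E_j|\theta_j|^2+M_{j+1}|\bar\theta_{j+1}|^2-M_j|\bar\theta_j|^2.
\end{aligned}
$$
Summing over $j<n$ proves the identity and the case $i=2$. The calculation also holds for complex $\boldsymbol\theta$.

The linear map $\boldsymbol\theta\mapsto\boldsymbol\eta$ therefore has norm at most $1$ between the $L^2$ spaces with weights $(E_\omega)$ and $(\sigma_j^2)$. It has norm at most $2$ between the $L^\infty$ spaces. By the Riesz–Thorin theorem, its norm between the $L^i$ spaces is at most $2^{1-2/i}$. □

**Proposition 2.** *Let $\gamma_j=1/(1+\min\{1/2,\,2/\sigma_j\})$. The multinomial counts can be constructed from independent standard normal variables $Z_1,\dots,Z_{n-1}$ so that*
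$$
T\le\sum_{j=1}^{n-1}\left(\gamma_jZ_j^2+1-\gamma_j\right).
$$

*Proof of Proposition 2.* Start with $m_1=N$. For $j=1,\dots,n-1$, let $N_j$ be the variable $B$ of Lemma 1 for $(m_j,\pi_j,Z_j)$, and set $m_{j+1}=m_j-N_j$. Finally, set $N_n=m_n$. Given the earlier counts, $N_j$ is binomial$(m_j,\pi_j)$. Hence the counts have the required multinomial law.

Fix a realization and put
$$
\theta_\omega=\frac{d_\omega}{E_\omega+16|d_\omega|},\qquad S_i=\sum_\omega E_\omega|\theta_\omega|^i,\qquad \Gamma=\sum_\omega|d_\omega|\,\theta_\omega^2 .
$$
Then $T=\sum_\omega\theta_\omega d_\omega=S_2+16\Gamma$, and so
$$
T=2\sum_\omega\theta_\omega d_\omega-S_2-16\Gamma. \tag{10}
$$
Moreover, $|\theta_\omega|<1/16$ and $|d_\omega|=E_\omega|\theta_\omega|/(1-16|\theta_\omega|)$. Expanding the geometric series gives
$$
\Gamma=\sum_{i\ge3}16^{i-3}S_i .
$$

Let $y_j=|\eta_j|<1/8$, and let
$$
\delta_j=(1-\pi_j)|d_j|=\frac{\sigma_j^2|\theta_j|}{1-16|\theta_j|}.
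$$
Since $(1-\pi_j)N_j\le\sigma_j^2+\delta_j$, Lemma 1 supplies the hypothesis of Lemma 2 with $a=|D_j|$. Sum (7) over $j$ and apply Lemma 3 to obtain
$$
2\sum_\omega\theta_\omega d_\omega\le\sum_j\left(\gamma_jZ_j^2+1-\gamma_j\right)+S_2+4\sum_j\frac{\sigma_j^2y_j^3}{1-8y_j}+2\sum_j\delta_jy_j^2. \tag{11}
$$

It remains to bound the last two sums. By Lemma 3,
$$
\sum_j\frac{\sigma_j^2y_j^3}{1-8y_j}=\sum_{i\ge3}8^{i-3}\sum_j\sigma_j^2y_j^i\le\sum_{i\ge3}8^{i-3}2^{i-2}S_i=2\Gamma .
$$
For $i\ge3$, Hölder's inequality, the bound $\sigma_j^2\le E_j$, and Lemma 3 give
$$
\sum_j\sigma_j^2|\theta_j|^{i-2}y_j^2\le S_i^{(i-2)/i}\left(2^{i-2}S_i\right)^{2/i}\le4S_i .
$$
Multiplying by $16^{i-3}$ and summing over $i$ yields $\sum_j\delta_jy_j^2\le4\Gamma$.

The last two terms of (11) thus total at most $16\Gamma$. Substituting (11) into (10) completes the proof. □

### 4.3. A Comparison of Gaussian Quadratic Forms

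We now remove the weights. The method of differentiating in the weights and using unimodality is due to Székely and Bakirov (2003). A sum of independent gamma variables is self-decomposable, and every self-decomposable distribution on the line is unimodal (Yamazato 1978).

**Proposition 3.** *Let $Z_1,\dots,Z_k$ be independent standard normal variables, and let $\gamma_1,\dots,\gamma_k\in(0,1]$. For every $u\ge0$,*
$$
\mathbb P\Big(\sum_{j=1}^k\gamma_j(Z_j^2-1)>u\Big)\le\mathbb P\left(\chi^2_k-k>u\right).
$$

*Proof of Proposition 3.* Let $Q=\sum_j\gamma_jZ_j^2$ have distribution function $F(y;\boldsymbol\gamma)$ and density $f$, with $f=0$ on $(-\infty,0]$. In polar coordinates, $Q$ is a $\chi_k^2$ variable times an independent weighted average of the $\gamma_j$. It follows that $F$ is smooth in $(y,\boldsymbol\gamma)\in(0,\infty)^{k+1}$.

Let $W$ be an independent $\chi_2^2$ variable, and let $f_j$ be the density of $Q+\gamma_jW$. Size-biasing a $\chi_1^2$ variable gives a $\chi_3^2$ variable. Hence, if $\psi'$ is continuous with compact support in $(0,\infty)$,
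$$
\frac{\partial}{\partial\gamma_j}\mathbb E\,\psi(Q)=\mathbb E\left[Z_j^2\psi'(Q)\right]=\mathbb E\,\psi'(Q+\gamma_jW).
$$
This shows that $\partial F/\partial\gamma_j=-f_j$. Because $F$ is unchanged when $y$ and $\boldsymbol\gamma$ are scaled together,
$$
\sum_j\gamma_jf_j(y)=yf(y). \tag{12}
$$

Now set $y=u+\sum_j\gamma_j$. The probability to be bounded is $J(\boldsymbol\gamma)=1-F(y;\boldsymbol\gamma)$. Since $\gamma_jW$ is exponential with mean $2\gamma_j$,
$$
\frac{\partial J}{\partial\gamma_j}=f_j(y)-f(y)=\frac{g(\gamma_j)}{2\gamma_j},
\qquad
g(v):=\int_0^\infty\left[f(y-s)-f(y)\right]e^{-s/(2v)}\,ds .
$$
By (12), $\sum_jg(\gamma_j)=2uf(y)\ge0$. Thus $g(\gamma_j)\ge0$ for at least one $j$.

By unimodality, there is an $s_0\in[0,y]$ such that the bracket in the integral is nonnegative for $s<s_0$ and nonpositive for $s>s_0$. Consequently,
$$
e^{s_0/(2v)}g(v)=\int_0^\infty\left[f(y-s)-f(y)\right]e^{(s_0-s)/(2v)}\,ds
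$$
is nonincreasing in $v$. It follows that $g(\min_j\gamma_j)\ge0$.

We have shown that, at every positive weight vector, the derivative of $J$ with respect to any smallest weight is nonnegative. Therefore $J$ is nondecreasing along the piecewise linear path $\gamma_j(v)=\max\{\gamma_j,v\}$, $0\le v\le1$. This path ends at $(1,\dots,1)$. □

### 4.4. Exactness of the χ² Radius

Let $\alpha_0=\mathbb P(\chi_1^2>1)=0.3173\ldots$. The two preceding propositions combine to give our main result.

**Theorem 1.** *For every $n\ge2$, every $N\ge1$, every $\mathbf q^{\rm true}$, and every $r\ge n-1$,*
$$
\mathbb P\left(NI_{\phi_{16}}(\mathbf q^{\rm true},\mathbf q^N)>r\right)\le\mathbb P\left(\chi_{n-1}^2>r\right).
$$
*Consequently, $\phi_{16}$ is exact at every level $\alpha\le\alpha_0$. So is every regular $\phi$ satisfying $\phi\le\frac12\phi''(1)\,\phi_{16}$.*

*Proof of Theorem 1.* Scenarios of probability zero are almost surely unobserved and contribute nothing to $T$. Apply Proposition 2 to the other scenarios. If this gives fewer than $n-1$ terms, add independent terms $Z_j^2$ with $\gamma_j=1$. Then
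$$
T-(n-1)\le\sum_{j=1}^{n-1}\gamma_j(Z_j^2-1),
$$
and Proposition 3 with $u=r-(n-1)$ proves the inequality.

Next, apply Proposition 3 with $u=0$ and weights $(1,\epsilon,\dots,\epsilon)$, and let $\epsilon\searrow0$. This gives $\mathbb P(\chi_k^2>k)\ge\alpha_0$ for every $k$. Hence $\chi^2_{n-1,1-\alpha}\ge n-1$ whenever $\alpha\le\alpha_0$, and $\phi_{16}$ is exact at these levels.

Finally, if $\phi\le\frac12\phi''(1)\phi_{16}$, then under (4) the ambiguity set of $\phi$ contains that of $\phi_{16}$. □

**Corollary 1.** *Let $\alpha\le\alpha_0$, and use $\phi_{16}$ with $\rho=\chi^2_{n-1,1-\alpha}/N$. Then the cost guarantee (5) holds with probability at least $1-\alpha$ for every instance of (3), every $\mathbf q^{\rm true}$, and every $N$. For each $n$, no smaller constant can replace $\chi^2_{n-1,1-\alpha}$, even for two-stage linear programs.*

*Proof of Corollary 1.* The guarantee follows from Theorem 1 and Proposition 1. With a smaller constant, the coverage of a fixed positive $\mathbf q^{\rm true}$ converges to a number below $1-\alpha$. The converse in Proposition 1 then applies. □

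The degrees of freedom also add across independent data sources, such as strata or separately observed random parameters.

**Corollary 2.** *Let $T_1,\dots,T_L$ be the statistics $T$ of independent multinomial samples of arbitrary sizes, on $n_1,\dots,n_L\ge 2$ scenarios. Put $k=\sum_l(n_l-1)$. Then $\mathbb P(\sum_lT_l>r)\le\mathbb P(\chi_k^2>r)$ for all $r\ge k$.*

*Proof of Corollary 2.* Construct each sample as in the proof of Theorem 1, using separate normal variables. Add the resulting bounds and apply Proposition 3 once. □

**Remark 1.** Some restriction on $\alpha$ is unavoidable. If $N=1$ and $\mathbf q^{\rm true}=(1/2,1/2)$, then $I_\phi(\mathbf q^{\rm true},\mathbf q^N)$ is nonrandom and positive for every regular $\phi$. The coverage is therefore zero when $\alpha$ is close to one.

## 5. Which φ-Divergences Can Be Exact

The divergence $\phi_{16}$ grows linearly at infinity, and its third derivative jumps at $t=1$. The next theorem shows that features of this kind are forced by problems with only two scenarios. We write $\phi_b(t)=t-1-\log t$ for the Burg entropy.

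**Theorem 2.** *Let $\phi$ be regular and scaled so that $\phi''(1)=2$.*

*(a) If $\phi$ is exact at some level, then $\phi$ can pop scenarios.*

*(b) If $\phi$ is exact at level $\alpha$, then*
$$
\liminf_{u\searrow0}\ \frac1{u^3}\left[\frac{\tilde\phi(1+u)+\tilde\phi(1-u)}2-u^2\right]\le-\frac2{\chi^2_{1,1-\alpha}}. \tag{13}
$$
*In particular, $\phi$ is not three times differentiable at $1$.*

*(c) If $\phi$ is exact at all sufficiently small levels, then $\phi\le2\phi_b$.*

*Proof of Theorem 2.* Take $n=2$ throughout.

(a) Let $\mathbf q^{\rm true}=(\epsilon,1-\epsilon)$. If $\phi$ cannot pop, then $\mathbf q^{\rm true}\in\mathcal P$ requires $N_1\ge1$. The coverage is at most $N\epsilon$, which can be made arbitrarily small.

(b) Let $\mathbf q^{\rm true}=(1/2,1/2)$, and put
$$
z=\sqrt{\chi^2_{1,1-\alpha}},\qquad S=N_1-N_2,\qquad g(u)=\tfrac12\left[\tilde\phi(1+u)+\tilde\phi(1-u)\right].
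$$
Coverage is the event $Ng(|S|/N)\le z^2$. The function $g$ is even and convex, so it is nondecreasing on $[0,1]$.

The Edgeworth expansion at lattice midpoints (Feller 1971, Section XVI.4) gives
$$
\mathbb P(|S|\ge s)=2\left[1-\Phi\left(\frac{s-1}{\sqrt N}\right)\right]+o(N^{-1/2}), \tag{14}
$$
uniformly over positive integers $s$ with the parity of $N$.

Fix $\epsilon\in(0,1)$. For each large integer $s$, choose an $N$ of the same parity nearest to $(s-1+\epsilon)^2/z^2$. Then
$$
s=z\sqrt N+1-\epsilon+o(1).
$$
By (14), $\mathbb P(|S|\ge s)=\alpha+2\epsilon\,\Phi'(z)/\sqrt N+o(N^{-1/2})$, which exceeds $\alpha$ for large $s$. Exactness therefore forces $g(u)\le z^2/N$ at $u=s/N$.

Along this sequence,
$$
u^2=\frac{z^2}N+\frac{2z(1-\epsilon)+o(1)}{N^{3/2}},\qquad u^3=\frac{z^3+o(1)}{N^{3/2}}.
$$
Thus $(g(u)-u^2)/u^3\le-2(1-\epsilon)/z^2+o(1)$. Letting $\epsilon\searrow0$ proves (13).

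If $\phi$ is three times differentiable at $1$, then so is $\tilde\phi$, and $\tilde\phi''(1)=2$. Taylor's theorem gives $g(u)=u^2+o(u^3)$, which contradicts (13).

(c) Suppose $2\phi_b(t)<a<\phi(t)$ for some $t>0$ and some finite $a$. Let $k$ be a large integer, and let $q_1^{\rm true}=tk/N$. When $N_1=k$, we have $NI_\phi(\mathbf q^{\rm true},\mathbf q^N)\ge k\phi(t)>ka$. Exactness at the level $\mathbb P(\chi_1^2>ka)$ gives
$$
\mathbb P(N_1=k)\le\mathbb P(\chi_1^2>ka)\le e^{-ka/2}.
$$
As $N\to\infty$, the left side tends to $e^{-tk}(tk)^k/k!$, which is at least $e^{-k\phi_b(t)}/(e\sqrt k)$. This is a contradiction for large $k$. □

Part (a) excludes two of the four classes of Love and Bayraksan (2015). These contain the Kullback–Leibler divergence, the J-divergence, and the modified χ²-distance. Part (b) also excludes the Burg entropy, the χ²-distance, the Hellinger distance, and every other member of the Cressie–Read family.

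For $\phi_\kappa$, the left side of (13) equals $-\kappa$. Exactness at level $\alpha_0$ therefore requires $\kappa\ge2$, while Theorem 1 shows that $\kappa\ge16$ is sufficient.

## 6. Modeling and Computational Considerations

### 6.1. The Cost of Exactness

To first order, a regular φ-divergence adds a multiple of the standard deviation to the nominal cost (Duchi and Namkoong 2019, Duchi et al. 2021). The new divergence adds the same multiple.

**Proposition 4.** *Fix $\mathbf x$. Let $\bar f$ and $V$ be the mean and variance of $f_\omega=f_\omega(\mathbf x)$ under $\mathbf q^N$, and let $R=\max_\omega f_\omega-\min_\omega f_\omega$. For the ambiguity set of $\phi_\kappa$ with radius $\rho$,*
$$
-\frac{\rho R}4\le\max_{\mathbf p\in\mathcal P}\sum_\omega p_\omega f_\omega-\bar f-\sqrt{\rho V}\le(\kappa+1)\rho R .
$$

*Proof of Proposition 4.* For $\mathbf p\in\mathcal P$, let $A=\sum_\omega|p_\omega-q_\omega^N|\,|f_\omega-\bar f|$. By the Cauchy–Schwarz inequality and (2),
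$$
A^2\le\rho\sum_\omega\left(p_\omega+\kappa|p_\omega-q_\omega^N|\right)(f_\omega-\bar f)^2\le\rho\left(V+(\kappa+1)RA\right).
$$
Hence $A\le\sqrt{\rho V}+(\kappa+1)\rho R$, which proves the upper bound.

The lower bound is immediate if $V=0$. Otherwise, put $s=\min\{\sqrt{\rho/V},\,1/R\}$ and $p_\omega=q_\omega^N(1+s(f_\omega-\bar f))$. Because $\phi_\kappa(t)\le(t-1)^2$, this vector belongs to $\mathcal P$. Its expected cost exceeds $\bar f$ by
$$
\min\{\sqrt{\rho V},\,V/R\}\ge\sqrt{\rho V}-\rho R/4 .\qquad\square
$$

With the radius (4), both error terms are $O(1/N)$ for fixed $n$ and $\alpha$.

### 6.2. Solving the Model

The function $a\mapsto a^2/(p+\kappa a)$ is increasing for $a\ge0$. The divergence constraint therefore holds if and only if there are $\mathbf a,\mathbf v\ge0$ such that
$$
|p_\omega-q_\omega^N|\le a_\omega,\qquad a_\omega^2\le v_\omega(p_\omega+\kappa a_\omega)\quad\text{for all }\omega,\qquad\sum_\omega v_\omega\le\rho .
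$$
These constraints are linear or rotated second-order cone constraints. Dualizing the inner problem turns a two-stage linear instance of (3) into a second-order cone program.

The decomposition method of Love and Bayraksan (2015) uses the conjugate, which is available in closed form. Set $b=\kappa+1$ for $s\ge0$ and $b=\kappa-1$ for $s<0$. Solving $\phi_\kappa'(t)=s$ gives
$$
\phi_\kappa^*(s)=
\begin{cases}
-1/\kappa, & s\le-(\kappa+1)/\kappa^2,\\[2pt]
s+\big(1-\sqrt{1-b|s|}\big)^2/b^2, & -(\kappa+1)/\kappa^2\le s\le1/(\kappa+1),\\[2pt]
+\infty, & s>1/(\kappa+1).
\end{cases}
$$

## 7. Numerical Illustration

Let $n=2$ and $\alpha=0.05$, so that $r=\chi^2_{1,0.95}\approx3.841$. Table 1 concerns the supremum, over $N$ and $\mathbf q^{\rm true}$, of the probability that $\mathcal P$ misses the true distribution.

**Table 1.** Worst-case miss probability at the nominal level 0.05.

| Divergence | Can pop | Miss probability |
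|---|---|---|
| Kullback–Leibler, J, modified χ² | No | $1$ |
| Hellinger distance | Yes | at least $0.38$ |
| χ²-distance | Yes | at least $0.16$ |
| Burg entropy | Yes | at least $0.14$ |
| $\phi_{16}$ | Yes | exactly $0.05$ |

The three lower bounds come from taking $q_1^{\rm true}=\lambda/N$ and letting $N\to\infty$.

- The outcome $N_1=0$ has limiting probability $e^{-\lambda}$. It causes a miss for the Hellinger distance if $\lambda>r/4$, and for the Burg entropy if $\lambda>r/2$.
- For the χ²-distance, every outcome $N_1\ge1$ causes a miss if $\lambda<1$ and $(1-\lambda)^2/\lambda>r$. This includes $\lambda=0.176$.

The guarantee has a substantial price when the sample is small. For $\mathbf q^N=(1/2,1/2)$, the set given by $\phi_{16}$ is an interval whose half-width $w$ solves
$$
\frac{w^2}{1/2+17w}+\frac{w^2}{1/2+15w}=\frac rN .
$$
The ratio of $w$ to the asymptotic half-width $\sqrt{r/(4N)}$ is $1.61$, $1.17$, $1.05$, and $1.02$ for $N=10^3$, $10^4$, $10^5$, and $10^6$. By comparison, the Burg set with the Chernoff radius $\log(2/\alpha)/N$ is also valid for every $N$, and its ratio tends to $1.39$. It is narrower than the new set at $N=10^3$ and wider at the three larger sample sizes.

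## 8. Summary and Future Work

For independent and identically distributed observations on finitely many scenarios, one explicit φ-divergence makes the standard χ² radius valid at every sample size, for all levels up to $0.317$. The constant in this radius cannot be reduced over the class of two-stage linear programs. Any regular divergence with this guarantee must pop scenarios and must fail to be three times differentiable at one.

Several questions remain open. The best constant in (1) lies between 2 and 16, and a smaller value would make the divergence more useful for moderate samples. We have not determined whether an exact divergence must be able to suppress scenarios. It would also be valuable to obtain exact versions of χ² calibrations with fewer degrees of freedom, such as those for the cost of a fixed decision or for models with estimated parameters.
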